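# A Short Proof of the Characterization of the Myerson-Taylor Interaction Index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Myerson-Taylor index distributes the output of a graph model among small sets of nodes. Bui et al. (2024) showed that five axioms characterize it. Their argument combines the properties of the Shapley-Taylor index, a reduction to graph-restricted functions, and a decomposition lemma of Hamiache. This paper gives a short proof, for every graph and every order, that assumes none of these results. Uniqueness follows from a single maximal counterexample. Existence is checked directly, and its only substantial calculation is a telescoping sum.

## 1. Introduction

Attribution rules for graph neural networks are often justified by showing that they alone meet a list of requirements. Bui et al. (2024, Theorem 5.1) give such a justification for the Myerson-Taylor index, on which their explainer MAGE is built. The requirements are linearity, a restricted null player property, coalitional fairness, interaction distribution, and component efficiency. Their proof, the only one we know for general order, has three layers.

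*First*, it imports the axiomatic properties of the Shapley-Taylor index and transfers them to graphs. For efficiency, this involves splitting the model into one auxiliary game per component.

*Second*, it shows that a rule obeying the axioms depends only on the graph-restricted model. It then invokes Hamiache (1999, Lemma 2) to expand that model in unanimity functions of connected sets.

*Finally*, it computes the rule on each of those functions. This needs an additional step, because the fairness axiom concerns a change at one coalition, whereas a unanimity function is nonzero on every superset of a coalition.

**Proposed work.** We compare two rules on the *point functions* $e_T$, which equal one at $T$ and zero elsewhere. If $T$ is a maximal set at which the rules disagree, their disagreement on $e_T$ equals their disagreement on the unanimity function $u_T$. Each axiom can then be applied to whichever of the two functions suits it, and together they force the disagreement to vanish. This replaces the second and third layers: there is no reduction lemma, no expansion of restricted functions, and no value of the index to compute. We replace the first layer by a direct verification. The resulting proof uses no external theorem.

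## 2. Related Work

**Values on graphs.** Myerson (1977) applied the value of Shapley (1953) to graph-restricted games. The expansion of these games over connected coalitions was studied by Owen (1986) and Hamiache (1999). Selçuk and Suzuki (2014) characterized the Myerson value using restricted null players and coalitional fairness. Theirs is the closest earlier result for order one.

**Interaction indices.** Sundararajan et al. (2020) introduced the Shapley-Taylor index and the random-order description that we rederive below. They prove efficiency by a case analysis on unanimity functions; see Fumagalli et al. (2023) for a treatment through the coefficients. Our telescoping sum iterates the familiar argument for the Shapley value. Our checks of linearity, the null player property and interaction distribution are essentially those of Bui et al. (2024).

**Uniqueness arguments.** The sequence "null players, interaction distribution, equal treatment, efficiency" comes from Sundararajan et al. (2020, Proposition 4) and was adapted to graphs by Bui et al. (2024). Point functions are a standard tool (Weber, 1988). So is downward induction on coalitions, which, as we recall, Selçuk and Suzuki use for unanimity functions. Our simplification is to run the extremal argument on the difference of two rules over *all* point functions, connected or not.

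## 3. Preliminaries

Fix a graph $G=(V,E)$ with $n=|V|\ge1$ nodes and an order $k\ge1$. Let $\zeta(T)$ be the set of components of the subgraph induced by $T\subseteq V$. We call $T$ *connected* if $|\zeta(T)|=1$, so the empty set is not connected. We abbreviate $T\cup\{i\}$ to $T\cup i$.

A *model* is a function $f:2^V\to\mathbb R$. The space of models may be taken to be either all such functions or those with $f(\emptyset)=0$. The proof covers both choices. An *interaction index* $\mathcal I$ assigns a real number $\mathcal I_S(f)$ to each model $f$ and each $S\subseteq V$ with $|S|\le k$. We omit $G$ and $k$ from the notation.

**Point and unanimity functions** are defined by $e_T(R)=\mathbf 1[R=T]$ and $u_T(R)=\mathbf 1[R\supseteq T]$. The point functions span the space of models, with $e_\emptyset$ omitted if $f(\emptyset)=0$ is required. Moreover,
$$
u_T=e_T+\sum_{R\supsetneq T}e_R. \tag{1}
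$$

**The restricted function and the discrete derivative** are
$$
f|_E(T)=\sum_{K\in\zeta(T)}f(K),\qquad
\delta_Sg(R)=\sum_{W\subseteq S}(-1)^{|S|-|W|}g(W\cup R),
$$
where $R\cap S=\emptyset$. In particular, $f|_E(\emptyset)=0$. Separating the terms that contain $i$ from the others gives
$$
\delta_{S\cup i}\,g(R)=\delta_Sg(R\cup i)-\delta_Sg(R)\qquad(i\notin S\cup R). \tag{2}
$$

**Definition 3.1** (Myerson-Taylor index; Bui et al., 2024). With $g=f|_E$, set
$$
\Psi_S(f)=
\begin{cases}
\delta_Sg(\emptyset)&\text{if }|S|<k,\\[4pt]
\displaystyle\frac kn\sum_{R\subseteq V\setminus S}\binom{n-1}{|R|}^{-1}\delta_Sg(R)&\text{if }|S|=k.
\end{cases}
$$

## 4. Axiomatic Justification

We now state the axioms of Bui et al. (2024).

**Axiom 1** (Linearity - **L**). The map $f\mapsto\mathcal I(f)$ is linear.

A node $i$ is a *restricted null player* of $f$ if
$$
f(R\cup i)=f|_E(R)+f(i)\quad\text{whenever } i\notin R \text{ and } R\cup i\text{ is connected}. \tag{3}
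$$

**Axiom 2** (Restricted Null Player - **RNP**). If $i$ is a restricted null player of $f$, then $\mathcal I_{\{i\}}(f)=f(i)$, and $\mathcal I_S(f)=0$ whenever $i\in S$ and $2\le|S|\le k$.

**Axiom 3** (Coalitional Fairness - **CF**). If $f_1$ and $f_2$ agree except at one connected set $T$, then $\mathcal I_S(f_1)-\mathcal I_S(f_2)$ takes the same value on all $S\subseteq T$ of any given size at most $k$.

**Axiom 4** (Interaction Distribution - **ID**). If $T$ is connected, $S\subsetneq T$ and $|S|<k$, then $\mathcal I_S(u_T)=0$.

**Axiom 5** (Component Efficiency - **CE**). For every model $f$ and every $C\in\zeta(V)$,
$$
\sum_{S\subseteq C,\ |S|\le k}\mathcal I_S(f)=f(C).
$$

Bui et al. print $f(C)-f(\emptyset)$ on the right of **CE**, while their proof establishes $f(C)$. The two agree under the usual normalization $f(\emptyset)=0$. Appendix B treats the printed form without that normalization.

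**Theorem 4.1** (Uniqueness). *For every graph $G$ and every order $k\ge1$, an interaction index satisfies **L**, **RNP**, **CF**, **ID** and **CE** if and only if it equals $\Psi$.*

Since the graph is fixed throughout, the theorem applies equally to rules defined on all graphs at once. The complete proof is in Appendix A.

## 5. Conclusion

The characterization of the Myerson-Taylor index rests on two elementary facts. The difference of two linear rules cannot distinguish $e_T$ from $u_T$ at a maximal set of disagreement, and discrete derivatives telescope along an ordering of the nodes.

**Limitation and future work.** The theorem is due to Bui et al., and our contribution is its proof. Like theirs, our argument relies on linearity. We do not address characterizations that avoid it.

## Appendix A. Proofs

We first verify the axioms for $\Psi$ and then prove uniqueness.

**Proposition A.1.** *The index $\Psi$ satisfies all five axioms.*

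*Proof.* Write $g=f|_E$. Order $V$ uniformly at random, and let $P_S$ be the set of nodes that precede every node of $S$, so that $P_\emptyset=V$. Suppose $|S|=k$, and let $R\subseteq V\setminus S$ have $r$ nodes. Exactly $r!\,k\,(n-r-1)!$ orderings have $P_S=R$: list $R$, then one node of $S$, then the remaining nodes. Dividing by $n!$ gives the weight in Definition 3.1, so
$$
\Psi_S(f)=\mathbb E\,\delta_Sg(P_S)\qquad(|S|=k). \tag{4}
$$

**L.** Restriction and discrete differentiation are linear.

**RNP.** Let $i$ be a restricted null player and let $i\notin R$. Let $K$ be the union of the components of $R$ adjacent to $i$. Adding $i$ to $R$ replaces these components by the connected set $K\cup i$ and leaves the others unchanged. By (3),
$$
g(R\cup i)-g(R)=f(K\cup i)-g(K)=f(i).
$$
Thus $\delta_{\{i\}}g$ is the constant $f(i)$, and by (2), $\delta_Sg=0$ for every $S\supsetneq\{i\}$. The claim follows because $\Psi_S(f)$ is an average of values of $\delta_Sg$.

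**CE.** Fix a component $C$ and an ordering. For $S\subseteq C$, put $Q_S=P_S\cap C$. If $i\in Q_S$, then $Q_{S\cup i}$ consists of the nodes of $Q_S$ that precede $i$. Adding the nodes of $Q_S$ in order and using (2) therefore gives
$$
\delta_Sg(Q_S)-\delta_Sg(\emptyset)=\sum_{i\in Q_S}\delta_{S\cup i}\,g(Q_{S\cup i}).
$$
Sum this over $S\subseteq C$ with $|S|<k$. Each nonempty subset of $C$ of size at most $k$ appears exactly once on the right, with $i$ as its first node. The terms $\delta_Sg(Q_S)$ with $1\le|S|<k$ thus cancel from the two sides. Since $\delta_\emptyset g(Q_\emptyset)=g(C)=f(C)$, what remains is
$$
f(C)=\sum_{S\subseteq C,\ |S|<k}\delta_Sg(\emptyset)+\sum_{S\subseteq C,\ |S|=k}\delta_Sg(Q_S). \tag{5}
$$
No edge leaves $C$, so $g(W\cup P_S)=g(W\cup Q_S)+g(P_S\setminus C)$ for $W\subseteq S$. When $S\neq\emptyset$, the last term cancels in the alternating sum over $W$, giving $\delta_Sg(P_S)=\delta_Sg(Q_S)$. Taking expectations in (5) and using (4) proves **CE**.

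**CF.** The difference $f_1-f_2$ is a multiple of $e_T$, so by **L** it suffices to consider $f=e_T$. Then $g(R)=0$ unless $R\supseteq T$. A permutation that moves only nodes of $T$ fixes every superset of $T$, so it leaves $g$ unchanged. The formula in Definition 3.1 is symmetric under relabeling the nodes, so such a permutation preserves $\Psi_S(e_T)$. Any two subsets of $T$ of equal size are related by such a permutation.

**ID.** If $S\subsetneq T$ and $|S|<k$, then $\Psi_S(u_T)$ is a signed sum of values of $u_T$ on subsets of $S$. All these values are zero. ∎

*Proof of Theorem 4.1.* By Proposition A.1, it remains to show that two indices $\mathcal I,\mathcal I'$ satisfying the axioms coincide. Suppose that $D=\mathcal I-\mathcal I'$ is nonzero. By **L**, we can choose an inclusion-maximal set $T$ with $D(e_T)\ne0$. Maximality and (1) give
$$
d:=D(e_T)=D(u_T).
$$
We show that $d=0$, a contradiction.

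If $T$ is not connected, then $e_T$ vanishes on every connected set, so every node satisfies (3) for $e_T$. Hence **RNP** gives $d_S=0$ for all $S\neq\emptyset$, and **CE** then gives $d_\emptyset=0$.

If $T$ is connected, we apply the four remaining axioms in turn.

1. **RNP on $u_T$.** A set contains $T$ exactly when one of its components does, so $u_T|_E=u_T$. Every $i\notin T$ therefore satisfies (3) for $u_T$. Hence $d_S=0$ unless $S\subseteq T$.
2. **ID on $u_T$.** Among these sets, $d_S=0$ unless $|S|=\min(k,|T|)$.
3. **CF on $e_T$ and the zero model.** The remaining entries of $d$ are all equal.
4. **CE on the component containing $T$.** These entries sum to zero.

Thus $d=0$. ∎

## Appendix B. Additional Results

### B.1. The value of the empty set

The index $\Psi$ does not depend on $f(\emptyset)$, and its scores on a component $C$ sum to $f(C)$. It therefore cannot satisfy **CE** with right side $f(C)-f(\emptyset)$ when $f(\emptyset)\neq0$. The discrepancy affects only the score of the empty set.

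**Proposition B.1.** *On the space of all functions $2^V\to\mathbb R$, replace the right side of **CE** by $f(C)-f(\emptyset)$. Then exactly one index satisfies the five axioms. It equals $\Psi_S(f)$ for every $S\ne\emptyset$ and equals $-f(\emptyset)$ for $S=\emptyset$.*

*Proof.* Changing the score of $\emptyset$ from $0$ to $-f(\emptyset)$ yields the modified **CE** and preserves **L**. It does not affect **RNP** or **CF**. It preserves **ID** because $u_T(\emptyset)=0$ for connected $T$. The uniqueness proof applies unchanged, since the right side of **CE** cancels in $D$. ∎

Theorem 4.1 also covers indices defined only on nonempty sets: extend them by $\mathcal I_\emptyset=0$.

### B.2. Point functions and coalitional fairness

Two steps of the proof in Bui et al. (2024, Appendix B) treat $u_T$ as if it were $e_T$. The verification of **CF** writes a function supported at $T$ as a multiple of $u_T$. The uniqueness argument applies **CF** directly to $u_T$. The two functions coincide only when $T=V$, so both steps need a supplementary argument. In Appendix A, **CF** is verified on $e_T$ and applied to $e_T$, and the maximality of $T$ carries the conclusion over to $u_T$.
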